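# Exact SDP reformulations of box-uncertain adjustable robust linear programs under separable quadratic decision rules via a sign test

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short, self-contained proof of a theorem of Chuong, Jeyakumar, Li and Woolnough: a two-stage robust linear program with fixed recourse, data affine in a box-constrained parameter, and a separable quadratic decision rule has an exact semi-definite program (SDP) reformulation. We obtain the same SDP under the same hypotheses. Each of its $3\times3$ blocks is filled with one of two explicit matrices, chosen by the sign of a single Bernstein coefficient. The proof uses no representation theorem for non-negative polynomials, no S-lemma and no duality. It also recovers their sum-of-squares description of separable quadratics that are non-negative on a box.

**Keywords** Adjustable robust optimization · Semi-definite programs · Quadratic decision rules · Bernstein coefficients · Copositivity

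**Mathematics Subject Classification** 90C17 · 90C20 · 90C22

## 1 Introduction

In many planning problems, some decisions must be taken before the data are known, while others can wait. Adjustable robust optimization [1,2] models the later decisions as functions of the uncertain parameter. Restricting these functions to a finite-dimensional family, called a decision rule, leaves finitely many variables but infinitely many constraints. The task is then to replace the constraints by a finite conic system.

For quadratic decision rules (QDRs) with fixed recourse and ellipsoidal uncertainty, this is done by the S-lemma [1,11]. For a box, separable rules allow the coordinates to be treated one at a time; see [1, Sect. 14.3]. Chuong, Jeyakumar, Li and Woolnough [3, Theorem 3.1] gave an explicit exact SDP for separable QDRs over a box. Their proof converts a quadratic on an interval into a quartic on the line by a rational substitution. It then invokes the theorem that non-negative univariate polynomials are sums of squares (SOS), and passes to Gram matrices.

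We show that the matrices can instead be written down directly. Our contributions are as follows.

(i) We prove the representation behind the SDP [3, Theorem 2.1] from one identity and one inequality. The equations for each block prescribe the Bernstein coefficients $L,M,R$ of a quadratic on an interval. If the quadratic is non-negative there, then

$$
\begin{pmatrix}L&0&0\\0&2M&0\\0&0&R\end{pmatrix}\ \text{ if } M\ge0,
\qquad
\begin{pmatrix}L&0&M\\0&0&0\\M&0&R\end{pmatrix}\ \text{ if } M<0
\tag{1.1}
$$

is a positive semi-definite solution.

(ii) We deduce the reformulation theorem in full. Sides of the box may reduce to points, and feasibility, boundedness and attainment are not assumed.

The theorems, and the splitting of the constant term among the coordinates, are taken from [3]. Our two tools are also classical. For Bernstein expansions and positivity on an interval, see [9]. The alternative in (1.1) reflects the fact that a copositive $2\times2$ matrix is entrywise non-negative or positive semi-definite; see [4,5,6] for copositive matrices and [12, proof of Proposition 2.2] for a recent use. A related sign argument underlies the exact relaxations in [7]. What we add is the observation that these two tools suffice for the SDP of [3]. Everything we need from them is proved below.

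Section 2 proves the representation and compares the argument with other routes. Section 3 derives the exact SDP reformulation, and Section 4 concludes.

## 2 Explicit semi-definite and SOS representations

We study the uncertain linear program

$$
\inf_{x,\,y(\cdot)}\{c^Tx+\varphi^Ty(z)\mid A(z)x+By(z)\le d(z)\}.\tag{U}
$$

Here $c\in\mathbb R^n$, $\varphi\in\mathbb R^s$ and $B\in\mathbb R^{p\times s}$ are fixed. The parameter $z$ ranges over $\mathcal U_{\rm box}:=\prod_{j=1}^q[\beta_j,\gamma_j]$, where $\beta_j\le\gamma_j$ are real, and

$$
A(z):=A^0+\sum_{j=1}^qz_jA^j,\qquad d(z):=d_0+\sum_{j=1}^qz_jd_j
$$

with $A^j\in\mathbb R^{p\times n}$ and $d_j\in\mathbb R^p$.

Under a separable QDR, each robust constraint will say that a separable quadratic is non-negative on $\mathcal U_{\rm box}$. We characterize this property first. We write $\mathbb S^3$ for the real symmetric $3\times3$ matrices, and $X\succeq0$ if $v^TXv\ge0$ for all $v$.

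**Theorem 2.1** (Non-negativity over a Box [3]) *Let $g(z):=\alpha+\sum_{j=1}^q(u_jz_j+w_jz_j^2)$, where $\alpha,u_j,w_j\in\mathbb R$. The following are equivalent.*

(a) *$g\ge0$ on $\mathcal U_{\rm box}$.*

(b) *There are reals $\alpha_j$ with $\sum_j\alpha_j\le\alpha$ such that, for each $j$,*

$$
\alpha_j(1+t^2)^2+u_j(1+t^2)(\beta_j+\gamma_jt^2)+w_j(\beta_j+\gamma_jt^2)^2
$$

*is a sum of squares of polynomials in $t$ of degree at most two.*

(c) *There are reals $\alpha_j$ with $\sum_j\alpha_j\le\alpha$ and matrices $X^j\in\mathbb S^3$ such that, for each $j$,*

$$
X^j\succeq0,\quad X^j_{12}=X^j_{23}=0,\quad X^j_{11}=L_j,\quad 2X^j_{13}+X^j_{22}=2M_j,\quad X^j_{33}=R_j,\tag{2.1}
$$

*where*

$$
\begin{aligned}
L_j&:=\alpha_j+u_j\beta_j+w_j\beta_j^2,\\
M_j&:=\alpha_j+\tfrac12u_j(\beta_j+\gamma_j)+w_j\beta_j\gamma_j,\\
R_j&:=\alpha_j+u_j\gamma_j+w_j\gamma_j^2.
\end{aligned}
$$

*Proof* For any real $\alpha_j$, put $F_j(\lambda,\mu):=L_j\lambda^2+2M_j\lambda\mu+R_j\mu^2$. Collecting the terms in $\alpha_j$, $u_j$ and $w_j$ gives

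$$
F_j(\lambda,\mu)=\alpha_j(\lambda+\mu)^2+u_j(\lambda+\mu)(\beta_j\lambda+\gamma_j\mu)+w_j(\beta_j\lambda+\gamma_j\mu)^2.\tag{2.2}
$$

So, on the segment $\Delta:=\{(\lambda,\mu)\in\mathbb R^2_+\mid\lambda+\mu=1\}$, the form $F_j$ takes exactly the values of $\alpha_j+u_jz_j+w_jz_j^2$ on $[\beta_j,\gamma_j]$. Since $g$ is separable,

$$
\min_{\mathcal U_{\rm box}}g=\Big(\alpha-\sum_{j=1}^q\alpha_j\Big)+\sum_{j=1}^q\min_\Delta F_j.\tag{2.3}
$$

[(a) ⇒ (c)] Take $\alpha_j:=-\min\{u_jz_j+w_jz_j^2\mid z_j\in[\beta_j,\gamma_j]\}$, so that $\min_\Delta F_j=0$. Then $\sum_j\alpha_j\le\alpha$ by (2.3), and $F_j\ge0$ on $\mathbb R^2_+$ by homogeneity. In particular, $L_j,R_j\ge0$.

Let $X^j$ be the matrix (1.1) formed from $L_j,M_j,R_j$. It satisfies the equations in (2.1). If $M_j\ge0$, it is diagonal with non-negative entries. If $M_j<0$, then for every $v\in\mathbb R^3$,

$$
v^TX^jv=F_j(v_1,v_3)\ge F_j(|v_1|,|v_3|)\ge0.\tag{2.4}
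$$

In both cases $X^j\succeq0$.

[(c) ⇒ (a)] For $(\lambda,\mu)\in\Delta$, take $v:=(\lambda,\sqrt{\lambda\mu},\mu)^T$. By (2.1), $F_j(\lambda,\mu)=v^TX^jv\ge0$. Now (a) follows from (2.3).

This proves (a) ⇔ (c), which is all that Section 3 uses.

[(c) ⇒ (b) ⇒ (a)] By (2.2), the polynomial in (b) is $F_j(1,t^2)$. Under (c), write $X^j=C^TC$. Then $F_j(1,t^2)=\|C(1,t,t^2)^T\|^2$, which gives (b). Under (b), $F_j(1,\mu)\ge0$ for all $\mu\ge0$. Homogeneity and continuity give $F_j\ge0$ on $\Delta$, and (2.3) gives (a). □

**Remark 2.2** (Comparison with Other Routes) The substance of the theorem is the existence of $X^j$. We know three other ways to obtain it. We drop the index $j$ and write $f$ for the quadratic on $[\beta,\gamma]$.

- The proof in [3] maps the line onto $[\beta,\gamma)$, recovers the endpoint by continuity, and treats $\beta=\gamma$ separately. It then cites the univariate SOS theorem, usually proved by factoring over $\mathbb C$, and the Gram matrix characterization of SOS polynomials.
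- For $\beta<\gamma$, the Markov–Lukács theorem [10, Theorem 1.21.1] or the S-lemma [8] gives $\nu\ge0$ such that $f(z)-\nu(z-\beta)(\gamma-z)\ge0$ on $\mathbb R$. The work then lies in proving that $\nu$ exists, and the result must still be converted into (2.1).
- After (2.2), one can use the criterion that $F\ge0$ on $\mathbb R^2_+$ exactly when $L,R\ge0$ and $M\ge-\sqrt{LR}$ [5,6], and set $X_{13}=-\sqrt{LR}$. This is the closest route. It requires a proof of the criterion, including the case $LR=0$, followed by a check that $X\succeq0$.

With (1.1), only the check that $X\succeq0$ remains, and it is the single line (2.4). No root, multiplier or discriminant is needed, and neither $\beta=\gamma$ nor $LR=0$ is a special case.

## 3 Separable QDRs and exact SDP reformulations

A separable QDR has the form

$$
y(z):=y_0+Pz+(z^TQ_1z,\ldots,z^TQ_sz)^T,\qquad Q_r:=\operatorname{diag}(\xi_r^1,\ldots,\xi_r^q),\tag{3.1}
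$$

with $y_0\in\mathbb R^s$, $P\in\mathbb R^{s\times q}$ and $\xi_r^j\in\mathbb R$. Collect the decision variables as $\theta:=(x,y_0,P,Q_1,\ldots,Q_s)$. Under (3.1), the robust counterpart of (U) is

$$
\inf_\theta\Big\{c^Tx+\max_{z\in\mathcal U_{\rm box}}\varphi^Ty(z)\ \Big|\ A(z)x+By(z)\le d(z)\ \ \forall z\in\mathcal U_{\rm box}\Big\}.\tag{P}
$$

For $\tau\in\mathbb R$, define the slack functions

$$
g_0(z):=\tau-\varphi^Ty(z),\qquad g_i(z):=\big(d(z)-A(z)x-By(z)\big)_i,\quad i=1,\ldots,p.
$$

Substituting (3.1) gives $g_i(z)=\alpha^i+\sum_j(u^i_jz_j+w^i_jz_j^2)$, where

$$
\begin{aligned}
\alpha^0&=\tau-\varphi^Ty_0,& u^0_j&=-(P^T\varphi)_j,& w^0_j&=-\sum_{r=1}^s\varphi_r\xi_r^j,\\
\alpha^i&=(d_0-A^0x-By_0)_i,& u^i_j&=(d_j-A^jx)_i-(BP)_{ij},& w^i_j&=-\sum_{r=1}^sB_{ir}\xi_r^j\quad(i\ge1).
\end{aligned}
$$

These coefficients are affine in $(\theta,\tau)$. Hence the following problem is a semi-definite program, with constraints indexed by $i=0,\ldots,p$ and $j=1,\ldots,q$:

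$$
\begin{aligned}
\inf_{\theta,\ \tau,\ \alpha^{i,j}\in\mathbb R,\ X^{i,j}\in\mathbb S^3}\quad&c^Tx+\tau\\
\text{subject to}\quad&\textstyle\sum_{j=1}^q\alpha^{i,j}\le\alpha^i,\qquad X^{i,j}\succeq0,\qquad X^{i,j}_{12}=X^{i,j}_{23}=0,\\
&X^{i,j}_{11}=\alpha^{i,j}+u^i_j\beta_j+w^i_j\beta_j^2,\\
&2X^{i,j}_{13}+X^{i,j}_{22}=2\alpha^{i,j}+u^i_j(\beta_j+\gamma_j)+2w^i_j\beta_j\gamma_j,\\
&X^{i,j}_{33}=\alpha^{i,j}+u^i_j\gamma_j+w^i_j\gamma_j^2.
\end{aligned}\tag{SDP}
$$

This is the program (SDP) of [3], where $\alpha^{0,j}$ and $X^{0,j}$ are called $\sigma^j$ and $Y^j$. We read the two occurrences of $t$ in the display there as $\varphi$, in agreement with the proof that follows it.

**Theorem 3.1** (Exact SDP Reformulation [3]) *For the problems* (P) *and* (SDP) *above,*

$$
\inf(\mathrm P)=\inf(\mathrm{SDP})\quad\text{in }[-\infty,+\infty].
$$

*Moreover, $\theta^*$ is optimal for* (P) *if and only if it can be completed, by some $\tau$, $(\alpha^{i,j})$ and $(X^{i,j})$, to an optimal solution of* (SDP).

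*Proof* For each $i$, the constraints of (SDP) are condition (c) of Theorem 2.1 for $g_i$, and they have their own auxiliary variables. So $(\theta,\tau)$ can be completed to a feasible point of (SDP) exactly when $g_0,\ldots,g_p\ge0$ on $\mathcal U_{\rm box}$, that is, when

$$
\theta\text{ is feasible for (P)}\quad\text{and}\quad\tau\ge\max_{z\in\mathcal U_{\rm box}}\varphi^Ty(z).\tag{3.2}
$$

Thus every feasible point of (SDP) projects to a feasible point of (P) of no greater cost. Taking equality in (3.2), every feasible point of (P) has a feasible completion of the same cost. The two infima therefore agree. It follows that the equal-cost completion of an optimal $\theta^*$ is optimal for (SDP), and that the projection of an optimal solution of (SDP) is optimal for (P). □

**Remark 3.2** (Rational Certificates) Suppose that the data and a feasible $\theta$ are rational. Then the equal-cost completion constructed above is rational too. Indeed, a rational quadratic attains its extrema on a rational interval at endpoints or at its vertex, so $\tau$ and the $\alpha^{i,j}$ are rational. Formula (1.1) then gives rational blocks.

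**Example 3.3** (The Two Certificates) Take $q=1$ and $\mathcal U_{\rm box}=[0,1]$, and put $\alpha_1=\alpha$. The non-negative slack functions $1+2z-2z^2$ and $1-4z+5z^2$ have $(L,M,R)=(1,2,1)$ and $(1,-1,2)$, respectively. Formula (1.1) gives

$$
\begin{pmatrix}1&0&0\\0&4&0\\0&0&1\end{pmatrix}\succeq0
\qquad\text{and}\qquad
\begin{pmatrix}1&0&-1\\0&0&0\\-1&0&2\end{pmatrix}\succeq0.
$$

In each case the other matrix in (1.1) is indefinite, so both branches of the formula are needed.

## 4 Conclusion and further work

For fixed recourse, affine data, box uncertainty and separable QDRs, the exactness of the SDP in [3] follows from the identity (2.2) and the inequality (2.4). The proof also completes any feasible decision rule to a feasible point of the SDP in closed form.

The sign test works because a binary quadratic form has only one mixed term. Separable rules of higher degree produce several mixed terms, and our argument does not cover them. It would be of interest to find classes of such rules with equally explicit certificates.
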